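# Output Feedback Consensus for Identical Nonlinear Negative-Imaginary Systems with Few Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback consensus is studied for $n$ identical nonlinear negative-imaginary (NI) plants coupled through $r$ linear output strictly negative-imaginary (OSNI) controllers with zero DC gain. Each controller acts on a fixed zero-sum combination of the plant outputs. A connected graph uses at least $n-1$ such combinations, and undamped linear plants cannot do with fewer. We show that nonlinear plants can need far fewer. Consider an analytic plant of order $p$ with a radially unbounded storage function, no two of whose undamped free outputs differ by a nonzero constant. We attach to it an index $\theta\in[0,1]$, which measures how much superposition these outputs obey. If $r\geq\theta(n-1)+2p$, almost every choice of weights gives consensus from every initial state. If $r\leq\theta(n-1)-2p$, consensus fails on a nonempty open set of weights, under a non-decay condition that holds whenever the undamped motions are almost periodic. The index vanishes for every scalar oscillator with a non-quadratic entire single-well potential, so four controllers serve any number of them. For generic smooth single-well mechanical plants, and for spring-loaded pendulums with one equilibrium, we give necessary and sufficient conditions on the weights. A single first-order scalar controller can meet these conditions for every $n$. No convergence rate is claimed, and the common limit may be the rest state.

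## 1. Introduction

Negative-imaginary (NI) systems theory (Lanzon and Petersen, 2008) concerns plants that store no more energy than the work done on them, with force as input and position as output. Its main use is the robust damping of flexible structures. Ghallab et al. (2018) carried the notion over to nonlinear plants through the inequality $\dot V\leq u\dot y$. Output strictly negative-imaginary (OSNI) systems, which serve as controllers, have a similar dissipativity description (Bhowmick and Lanzon, 2019).

Wang et al. (2015) obtained consensus of identical linear NI plants using the protocol $U=[\mathcal L_n\otimes M(s)]Y$, where $\mathcal L_n$ is the Laplacian of a connected undirected graph. Shi et al. (2020a) applied this protocol to identical nonlinear NI plants and illustrated it on undamped pendulums. Later work covers heterogeneous plants and free body motion (Shi et al., 2020b,c). In all of these results the coupling has rank $n-1$. For identical undamped linear plants this is unavoidable, since a multiple mode requires a matching number of sensors and actuators (Hughes and Skelton, 1980).

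This paper asks how many controllers identical *nonlinear* plants require. The linear obstruction comes from superposition: many different free motions can be combined so that the controllers measure nothing. We measure the amount of superposition in a plant by an index $\theta$. Suppose the plant is analytic of order $p$, its storage function is radially unbounded, its undamped outputs have no constant offsets, and a non-decay condition holds. Then the least $r$ for which almost every choice of weights gives consensus satisfies

$$|r^*(n)-\theta(n-1)|<2p+1 .$$

This is Theorem 2. Undamped linear plants have $\theta=1$, whereas scalar oscillators with non-quadratic entire single-well potentials have $\theta=0$ (Theorem 3). For generic single-well mechanical plants (Theorem 4), and for the pendulums of Shi et al. (2020a) (Theorem 5), the rank condition is replaced by an exact combinatorial condition, and one scalar controller suffices. Parallel results are given for global stabilisation.

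The results relate to earlier work in the following ways:

(a) The NI consensus results above, and the spectral conditions of Tuna (2018) for linear oscillators, require the coupling to reach every disagreement direction. Here the rank can stay bounded as $n$ grows.

(b) Zelazo and Faulwasser (2026) show that flatness of a single-input network of identical nonlinear agents at a synchronised equilibrium requires linear controllability. Our results hold although the linearisation is neither controllable nor observable.

(c) Our upper bounds use transversality and dimension counts in the tradition of Aeyels (1981) and Sontag (2002). A direct count on the network gives a bound proportional to its state dimension $np$. We instead count the affine relations among the plant outputs.

(d) Our lower bound adapts the stationarity argument for secant varieties of Blomenhofer and Casarotti (2023), which they trace to Ådlandsvik and Nenashev. The extremal property of $\theta$ replaces their irreducibility hypothesis.

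Notation: $|\cdot|$ is the Euclidean norm, $j$ is the imaginary unit, and $\mathbf 1_n$ is the vector of $n$ ones. The symbol $\otimes$ denotes the Kronecker or tensor product. $T_gN$ is the tangent space of a manifold $N$ at $g$. Analytic means real analytic, and "almost every" refers to Lebesgue measure, taken in charts on a manifold. A signal is a function $[0,\infty)\to\mathbb R^m$.

Graph Theory Preliminaries: $\mathcal Q_{r,n}$ is the space of real $r\times n$ matrices $Q$ with $Q\mathbf 1_n=0$, where $r\geq1$ and $n\geq2$. It has dimension $r(n-1)$. The columns of $Q$ are written $q_1,\dots,q_n$. The incidence matrix of a graph with $r$ edges belongs to $\mathcal Q_{r,n}$ and satisfies $Q^TQ=\mathcal L_n$. Its rank is $n-1$ exactly when the graph is connected.

## 2. Preliminaries

Consider the plant

$$\dot x=f(x,u),\qquad y=h(x), \tag{1}$$

where $x\in\mathbb R^p$ and $u,y\in\mathbb R^m$. The map $f$ is locally Lipschitz, $h$ is of class $C^1$, and $h(0)=0$.

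**Definition 1** (Ghallab et al., 2018; Shi et al., 2020a). The plant (1) is *nonlinear NI* if it has a positive definite $C^1$ storage function $V$ with $\dot V\leq u^T\dot y$ along all solutions.

Throughout, plants are nonlinear NI and $V$ is radially unbounded.

**Definition 2** (Bhowmick and Lanzon, 2019). Let $M(s)$ be a stable proper real-rational $m\times m$ matrix, and put $\check M(s)=M(s)-M(\infty)$. Then $M(s)$ is *OSNI* if, for some $\delta>0$ and all real $\omega$,

$$j\omega[M(j\omega)-M(j\omega)^*]\geq2\delta\omega^2\check M(j\omega)^*\check M(j\omega).$$

**Theorem 1** (Bhowmick and Lanzon, 2019). *Let $(A,B,C,D)$ be a minimal realisation of an OSNI matrix, with $D=D^T$. Then there is $P=P^T>0$ such that*

$$AP+PA^T+2\delta(CAP)^T(CAP)\leq0,\qquad B=-APC^T. \tag{2}$$

We also use the following standard facts.

**(F1)** The common zero set of any family of analytic functions on an open subset of a Euclidean space is a countable union of analytic submanifolds (Narasimhan, 1966, Ch. V; Bierstone and Milman, 1988).

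**(F2)** A semialgebraic set is a finite union of smooth submanifolds. Its projections are semialgebraic and have no larger dimension (Bochnak et al., 1998, Ch. 2).

**(F3)** Consider the space of $k$-tuples of jets, of a fixed order, of real functions at distinct points of $\mathbb R^\nu$. Given a submanifold of codimension greater than $k\nu$, the functions whose tuples of jets avoid it form a residual set in the Whitney $C^\infty$ topology. Residual sets are dense (Golubitsky and Guillemin, 1973, Ch. II).

## 3. An Initial Convergence Result

### 3.1 The protocol

Fix an OSNI matrix $M(s)$ such that $M(0)=0$, $M(\infty)$ is symmetric, and $\check M(j\omega)$ is nonsingular for real $\omega\neq0$. The simplest choice is

$$M(s)=-\frac{s}{s+1}I_m. \tag{3}$$

Given $Q\in\mathbb R^{r\times n}$, connect $n$ copies of (1) to $r$ copies of a minimal realisation of $M(s)$ by

$$e_l=\sum_{i=1}^nQ_{li}y_i,\qquad v_l=M(s)e_l,\qquad u_i=\sum_{l=1}^rQ_{li}v_l. \tag{4}$$

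With stacked inputs $U$ and outputs $Y$, this is $U=[Q^TQ\otimes M(s)]Y$. For an incidence matrix it has the form of the protocol of Shi et al. (2020a), here with a feedthrough term that cancels the DC gain. For every $Q\in\mathcal Q_{r,n}$, each synchronous free motion of the plants is a closed-loop motion.

**Definition 3.** The matrix $Q\in\mathcal Q_{r,n}$ *achieves output feedback consensus* if $|y_i(t)-y_{i'}(t)|\to0$ for all $i,i'$ and all initial states of the plants and controllers.

### 3.2 Limit motions of the closed loop

Let $\phi_t$ be the flow of (1) with $u=0$. Its orbits are bounded for $t\geq0$, because $V$ does not increase. Define the set of undamped states and their output velocities by

$$Z=\{x:V(\phi_t(x))=V(x)\ \text{for all }t\geq0\},\qquad F(x)(t)=\frac{d}{dt}h(\phi_t(x)),\qquad\mathcal Y=F(Z).$$

For a lossless plant, $Z=\mathbb R^p$.

**Definition 4.** The matrix $Q$ *hides* a tuple $(g_1,\dots,g_n)\in\mathcal Y^n$ if $\sum_iq_i\otimes g_i=0$. The tuple is *synchronous* if $g_1=\dots=g_n$.

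**Lemma 1.** *Let $Q\in\mathbb R^{r\times n}$. The origin of the closed loop (1), (4) is Lyapunov stable, all solutions are bounded, and $U(t)\to0$. At each $\omega$-limit point, the controllers are in steady state, every $x_i$ lies in $Z$, and $Q$ hides $(F(x_1),\dots,F(x_n))$.*

*Conversely, if $x_i\in Z$ and $Q$ hides $(F(x_1),\dots,F(x_n))$, then the free motions $\phi_t(x_i)$ occur in a closed-loop solution. The same statements hold for nonidentical plants, each with its own $Z$ and $F$.*

**Proof.** Let $\zeta_l$ be the state of controller $l$, and put $\eta_l=\zeta_l-PC^Te_l$. By (2), $0=M(0)=D+CPC^T$. Hence

$$\dot\zeta_l=A\eta_l,\qquad v_l=C\eta_l,\qquad\dot\eta_l=A\eta_l-PC^T\dot e_l.$$

The function

$$W=\sum_iV(x_i)+\frac12\sum_l\eta_l^TP^{-1}\eta_l$$

is positive definite and radially unbounded. Using $\sum_iu_i^T\dot y_i=\sum_lv_l^T\dot e_l$ and (2), we obtain

$$\dot W=\sum_i\big(\dot V(x_i)-u_i^T\dot y_i\big)+\sum_l\eta_l^TP^{-1}A\eta_l\leq-\delta\sum_l|C\dot\zeta_l|^2. \tag{5}$$

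This gives stability and boundedness.

Through each $\omega$-limit point passes a solution that is bounded on $\mathbb R$ and has constant $W$. By (5), each $C\zeta_l$ is constant along it, and $\dot V(x_i)=u_i^T\dot y_i$. Since $A$ is Hurwitz,

$$C\zeta_l(t)=\int_0^\infty Ce^{A\tau}Be_l(t-\tau)\,d\tau.$$

Take Fourier transforms in the sense of distributions. Then $\check M(j\omega)\hat e_l$ is supported at $\omega=0$, and by nonsingularity so is $\hat e_l$. Thus $e_l$ is a bounded polynomial, hence constant.

Now $\dot\eta_l=A\eta_l$, and boundedness on $\mathbb R$ forces $\eta_l=0$. So $U=0$ on the limit set, each $V(x_i)$ is constant, and the equations $\dot e_l=0$ say that the tuple is hidden.

For the converse, the free motions make each $e_l$ constant. Together with $\zeta_l=PC^Te_l$, they solve the closed-loop equations. Nowhere have we used that the plants are identical. ∎

Since $M(0)=0$, the controllers do not react to constant offsets. By Lemma 1, the following assumption is necessary for consensus under any $Q\in\mathcal Q_{r,n}$.

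**Assumption I:** If $x,x'\in Z$ and $F(x)=F(x')$, then $h(x)=h(x')$.

**Lemma 2.** *Let $Q\in\mathcal Q_{r,n}$.*

*(i) If Assumption I holds and $Q$ hides only synchronous tuples, then $Q$ achieves consensus.*

*(ii) If $Q$ hides a tuple in which some difference $g_i(t)-g_{i'}(t)$ does not tend to zero, then $Q$ does not achieve consensus.*

**Proof.** In case (i), all outputs agree at every $\omega$-limit point, and solutions are bounded.

In case (ii), Lemma 1 gives a solution with $\dot y_i-\dot y_{i'}=g_i-g_{i'}$. This signal is uniformly continuous, being a continuous function of a bounded state with bounded derivative. By Barbalat's lemma, $y_i-y_{i'}$ cannot converge. ∎

In particular, under Assumption I, every $Q\in\mathcal Q_{r,n}$ of rank $n-1$ achieves consensus.

## 4. Consensus of Networked Analytic NI Systems

In this section we suppose the following.

**Assumption II:** The maps $f(\cdot,0)$, $h$ and $V$ are analytic.

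Then $F(x)(t)$ is analytic in $(t,x)$.

### 4.1 The superposition index

**Definition 5.** A *patch* is a subset $N\subset\mathcal Y$ that is a connected analytic submanifold, of dimension $d(N)\geq1$, of a finite-dimensional space of signals. Let $k(N)$ be the dimension of its affine hull. The *superposition index* of the plant is

$$\theta=\sup_N\frac{d(N)}{k(N)},$$

with $\theta=0$ if there is no patch. A patch is *transient* if $g(t)-g'(t)\to0$ for all $g,g'\in N$.

Evaluation at finitely many suitable times is injective on the span of a patch $N$. It maps $N$ into the image of a smooth map defined on $\mathbb R^p$, so $d(N)\leq p$. The ratios in Definition 5 can therefore accumulate only at zero. Hence $\theta$ is a rational number in $[0,1]$, and it is attained when positive.

### 4.2 Weights that hide only synchronous tuples

**Lemma 3.** *If $r\geq\theta(n-1)+2p$, then almost every $Q\in\mathcal Q_{r,n}$ hides only synchronous tuples.*

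**Proof.** Suppose $Q$ hides $(F(x_1),\dots,F(x_n))$, where $x_i\in Z$, and that these signals have an affine hull of dimension $k\geq1$. There are finitely many values of $k$ and orderings of the plants. We may therefore fix $k$ and assume that $F(x_1),\dots,F(x_{k+1})$ are affinely independent. Then

$$F(x_i)=\sum_{a=1}^{k+1}\Lambda_{ia}F(x_a),\qquad\sum_{a=1}^{k+1}\Lambda_{ia}=1,\qquad i=k+2,\dots,n, \tag{6}$$

for a matrix $\Lambda$ with $n-k-1$ rows. Substitute (6) into $\sum_iq_i\otimes F(x_i)=0$. Affine independence and $Q\mathbf 1_n=0$ give

$$Q=[\,-Q'\Lambda,\ Q'\,],\qquad Q'\in\mathbb R^{r\times(n-k-1)}. \tag{7}$$

If $k=n-1$, this means $Q=0$. In the remaining cases we bound the number of parameters in $\Lambda$.

Replacing every $x_i$ by $\phi_t(x_i)$ preserves membership in $Z$ and preserves (6) with the same $\Lambda$. By analyticity in time, it also preserves affine independence. At least one of $x_1,\dots,x_{k+1}$ is not an equilibrium, so one of their coordinates is rational at some time. We may thus assume that $(x_1,\dots,x_{k+1})$ lies in a fixed hyperplane $\mathcal H\subset\mathbb R^{(k+1)p}$, taken from a countable family.

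Consider all $(x_1,\dots,x_n,\Lambda)$ satisfying these conditions. Affine independence is an open condition, and the other conditions are analytic equations. By (F1), this set is a countable union of analytic submanifolds. Let $\mathcal N$ be one of them, and regard $\Lambda$ as a map on $\mathcal N$. We claim that, everywhere on $\mathcal N$,

$$\operatorname{rank}d\Lambda\leq(k+1)p-1+(n-k-1)\theta k. \tag{8}$$

Let $\pi:\mathcal N\to\mathcal H$ be the projection. The set where (8) fails is open. It therefore suffices to prove (8) on the dense open set where $\pi$ has locally constant rank. There the fibres of $\pi$ are analytic submanifolds with tangent spaces $\ker d\pi$.

On a fibre, the signals $F(x_1),\dots,F(x_{k+1})$ are fixed. Row $i$ of $\Lambda$ gives the barycentric coordinates of $F(x_i)$ in their $k$-dimensional affine hull. Let $d$ be the maximal rank of this row as a map on the fibre. If $d\geq1$, the constant rank theorem produces a patch of dimension $d$ inside that hull. Hence $d\leq\theta k$.

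Summing over the rows, $d\Lambda$ has rank at most $(n-k-1)\theta k$ on $\ker d\pi$. This kernel has codimension at most $\dim\mathcal H=(k+1)p-1$, which proves (8).

The right side of (8) is less than $k\big(2p+\theta(n-1)\big)\leq rk$. So the map $\mathcal N\times\mathbb R^{r\times(n-k-1)}\to\mathcal Q_{r,n}$ defined by (7) has rank everywhere less than

$$rk+r(n-k-1)=\dim\mathcal Q_{r,n}.$$

By Sard's theorem its image is a null set. Countably many such images contain every $Q$ that hides a nonsynchronous tuple. ∎

### 4.3 Weights that hide disagreement

Suppose $\theta>0$. Fix a patch $N$ with $d/k=\theta$, where $d=d(N)$ and $k=k(N)$. Let $S$ be the $k$-dimensional space spanned by the differences of its elements.

A hidden tuple in $N^n$ involves $nd$ unknowns and $rk$ equations. The next lemma shows that these equations become independent almost as soon as the count allows.

**Lemma 4.** *There are an integer $J\leq r/\theta+d$ and pairs $(q_i,g_i)\in\mathbb R^r\times N$ such that*

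$$\sum_{i=1}^Jq_i\otimes T_{g_i}N=\mathbb R^r\otimes S. \tag{9}$$

**Proof.** We first show that, for each subspace $S'\subset S$,

$$\dim(T_gN\cap S')\leq\theta\dim S'\quad\text{for almost every }g\in N. \tag{10}$$

The projection of $N$ along $S'$ is analytic, so it has maximal rank on an open set of full measure. Near a point $g$ of this set, its fibre is an analytic submanifold with tangent space $T_gN\cap S'$, contained in a translate of $S'$. Locally this fibre is a point or a patch, which gives (10).

For $\xi=(q,g)\in\mathbb R^r\times N$, put

$$T_\xi=q\otimes T_gN,\qquad\Sigma(\xi_1,\dots,\xi_\mu)=T_{\xi_1}+\dots+T_{\xi_\mu}.$$

In charts, the dimension of this sum is the rank of an analytic matrix. Since $N$ is connected, the dimension is constant almost everywhere. Consequently

$$a_\mu=\dim\big(T_{\xi_0}\cap\Sigma(\xi_1,\dots,\xi_\mu)\big)$$

is also constant almost everywhere, and $0\leq a_\mu\leq a_{\mu+1}\leq d$. Hence $a_J=a_{J+1}$ for some $J$ with

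$$\lfloor r/\theta\rfloor\leq J\leq\lfloor r/\theta\rfloor+d. \tag{11}$$

For almost every $(\xi_0,\dots,\xi_{2J})$ and each $i=1,\dots,J$, equality of dimensions gives

$$T_{\xi_0}\cap\Sigma(\xi_i,\dots,\xi_{i+J-1})=T_{\xi_0}\cap\Sigma(\xi_i,\dots,\xi_{i+J})=T_{\xi_0}\cap\Sigma(\xi_{i+1},\dots,\xi_{i+J}).$$

Chaining these identities yields

$$T_{\xi_0}\cap\Sigma(\xi_1,\dots,\xi_J)\subset\Sigma(\xi_{J+1},\dots,\xi_{2J}). \tag{12}$$

Let $\mathcal B$ be the subspace of vectors that belong to $\Sigma(\xi_1,\dots,\xi_J)$ for almost every $J$-tuple. Then, almost everywhere,

$$T_{\xi_0}\cap\Sigma(\xi_1,\dots,\xi_J)\subset\mathcal B\subset\Sigma(\xi_1,\dots,\xi_J). \tag{13}$$

The first inclusion follows from (12) and Fubini's theorem. The second follows by taking a basis of $\mathcal B$.

The space $\mathcal B$ is invariant under $R\otimes I$ for every invertible $r\times r$ matrix $R$, because $q\mapsto Rq$ preserves null sets. Invertible matrices span all matrices, so $\mathcal B=\mathbb R^r\otimes S'$ for some subspace $S'\subset S$. Let $k'=\dim S'$.

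Choose $\xi_0,\dots,\xi_J$ with nonzero $q_i$, such that (13) holds in every ordering and (10) holds at every $g_i$. Suppose $t_i\in T_{\xi_i}$ and $\sum_it_i\in\mathcal B$. By the second inclusion in (13), each $t_i$ lies in the sum of the other $J$ spaces. By the first, $t_i\in\mathcal B$.

The images of the $J+1$ spaces $T_{\xi_i}$ modulo $\mathcal B$ are therefore independent. By (10), each has dimension at least $d-\theta k'=\theta(k-k')$. Hence

$$(J+1)\theta(k-k')\leq r(k-k').$$

Since $(J+1)\theta>r$ by (11), we must have $k'=k$. Now (13) gives (9). ∎

**Lemma 5.** *If $r\leq\theta(n-1)-2p$, then every $Q$ in some nonempty open subset of $\mathcal Q_{r,n}$ hides a tuple in $N^n$ whose differences span $S$.*

**Proof.** Take $J$ and the pairs $(q_i,g_i)$ from Lemma 4. Since $\theta k=d\leq p$ and $\theta\leq1$,

$$J+k\leq\frac{r+\theta d+d}{\theta}\leq\frac{r+2p}{\theta}\leq n-1.$$

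So there is room for affinely independent $g_{J+1},\dots,g_{J+k+1}\in N$. For $i\leq J$, write $g_i=\sum_a\Lambda_{ia}g_{J+a}$ with $\sum_a\Lambda_{ia}=1$. Set

$$q_{J+a}=-\sum_{i\leq J}\Lambda_{ia}q_i.$$

For any remaining index, take $q_i=0$ and any $g_i\in N$. The resulting matrix $Q_0$ lies in $\mathcal Q_{r,n}$ and hides $(g_1,\dots,g_n)$.

For each $Q\in\mathcal Q_{r,n}$, the map $(g_i')\mapsto\sum_iq_i\otimes g_i'$ sends $N^n$ into $\mathbb R^r\otimes S$, because the row sums vanish. For $Q=Q_0$, its differential at $(g_i)$ is onto by (9). By the implicit function theorem, every $Q$ near $Q_0$ hides a tuple near $(g_i)$. Entries $J+1,\dots,J+k+1$ of that tuple remain affinely independent, so their differences span $S$. ∎

### 4.4 The number of controllers for output feedback consensus

**Theorem 2.** *Consider $n$ copies of a nonlinear NI plant of order $p$ with a radially unbounded storage function, satisfying Assumptions I and II, under the protocol (4). Let $\theta$ be its superposition index.*

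*(a) If $r\geq\theta(n-1)+2p$, then almost every $Q\in\mathcal Q_{r,n}$ achieves output feedback consensus.*

*(b) Suppose $\theta$ is attained by a patch that is not transient. If $r\leq\theta(n-1)-2p$, then consensus fails for every $Q$ in a nonempty open subset of $\mathcal Q_{r,n}$.*

*Let $r^*(n)$ be the least $r$ for which almost every $Q\in\mathcal Q_{r,n}$ achieves consensus. If $\theta=0$, or if $\theta$ is attained by a patch that is not transient, then*

$$|r^*(n)-\theta(n-1)|<2p+1\qquad\text{for all }n\geq2.$$

**Proof.** Part (a) follows from Lemma 3 and Lemma 2(i).

For part (b), apply Lemma 5 to a patch that attains $\theta$ and is not transient. Its space $S$ contains a signal that does not tend to zero. The differences of the hidden tuple span $S$, so one of them does not tend to zero, and Lemma 2(ii) applies.

The last statement combines (a) and (b). ∎

If the signals in $\mathcal Y$ are almost periodic, no patch is transient, since an almost periodic signal that tends to zero is zero.

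**Corollary 1.** *Suppose Assumption II holds, and $x=0$ is the only state in $Z$ with $F(x)=0$. If $r\geq\theta n+2p$, then for almost every $Q\in\mathbb R^{r\times n}$ the origin of (1), (4) is globally asymptotically stable.*

**Proof.** The map $Q\mapsto[Q,-Q\mathbf 1_n]$ is a linear isomorphism onto $\mathcal Q_{r,n+1}$. If $Q$ hides $(g_1,\dots,g_n)$, then its image hides $(g_1,\dots,g_n,0)$. By Lemma 3, almost every $Q$ therefore hides only the zero tuple. Lemma 1 completes the proof. ∎

**Remark 1.** Suppose $\mathcal Y$ contains a segment $\{g+\lambda g':|\lambda|\leq1\}$ with $g'(t)\not\to0$. This holds for a linear plant with an observable undamped oscillation. Then $\theta=1$. Moreover, *every* $Q$ of rank less than $n-1$ fails, because it hides $(g+\lambda_ig')$ for a small nonconstant vector $(\lambda_i)\in\ker Q$.

**Remark 2.** Intermediate values of $\theta$ occur. The plant

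$$\dot x_1=|x|^2x_2,\qquad\dot x_2=-|x|^2x_1+u,\qquad y=x_1$$

is lossless with $V=|x|^4/4$. Its free outputs are $a\cos(a^2t+\varphi)$. A finite-dimensional space contains only finitely many frequencies, so each patch is an open subset of a circle. Thus $\theta=1/2$ and $r^*(n)=n/2+O(1)$.

This plant also shows that part (b) cannot be extended to every $Q$. Take

$$Q=[\,1,\ 2,\ \dots,\ 2^{n-2},\ 1-2^{n-1}\,]. \tag{14}$$

In a hidden tuple, each set $I$ of plants with a common nonzero amplitude satisfies $\sum_{i\in I}q_ie^{j\varphi_i}=0$. If $n\notin I$, the largest term exceeds the sum of the others in modulus, which is impossible. If $n\in I$, the triangle inequality forces $I=\{1,\dots,n\}$ and equal phases. So (14) achieves consensus.

## 5. Consensus of Networked Mechanical Systems

Consider the lossless NI plant

$$\ddot z+\nabla\Phi(z)=bu,\qquad y=b^Tz, \tag{15}$$

where $z\in\mathbb R^\nu$, $b\neq0$, and $u$ is scalar. Call a smooth potential $\Phi$ a *single well* if it is radially unbounded and has exactly one critical point. Since $M(0)=0$, we may translate this point to the origin. The storage function is then $V=\frac12|\dot z|^2+\Phi(z)-\Phi(0)$.

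### 5.1 Oscillators with one degree of freedom

**Theorem 3.** *Let $\nu=1$ and $b=1$, and let $\Phi$ be a single well that extends to an entire function. If $\Phi$ is quadratic, then $Q\in\mathcal Q_{r,n}$ achieves consensus if and only if its rank is $n-1$. Otherwise $\theta=0$, and almost every $Q\in\mathcal Q_{4,n}$ achieves consensus, for every $n$.*

**Proof.** Normalise $\Phi(0)=0$. A solution with energy $E>0$ is periodic. Its period $T(E)$ is analytic in $E$, and its range $[y_-(E),y_+(E)]$ grows strictly at both ends as $E$ increases. Two solutions therefore cannot differ by a nonzero constant, so Assumption I holds. The quadratic case follows from Lemma 2 and Remark 1.

By Theorem 2(a) with $p=2$, it remains to show that $\Phi$ is quadratic whenever a patch exists.

*Case 1: $T$ is constant.* Abel's inversion formula (Landau and Lifshitz, 1976, §12) gives

$$y_+(E)-y_-(E)=\frac1{\pi\sqrt2}\int_0^E\frac{T\,dE'}{\sqrt{E-E'}}=a\sqrt E$$

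for a constant $a>0$. Put $w(y)=\operatorname{sgn}(y)\sqrt{\Phi(y)}$. The map $\sigma(y)=y-aw(y)$ exchanges the two turning points of each orbit. Hence $\sigma(\sigma(y))=y$ and $\Phi(\sigma(y))=\Phi(y)$.

Separate the even and odd powers of $w$ in the Taylor expansion, and substitute $w^2=\Phi$. This gives

$$\Phi(y\mp aw)-\Phi(y)=\alpha(y)\pm w\beta(y)$$

with $\alpha$ and $\beta$ entire. We know that $\alpha+w\beta=0$ on $\mathbb R$.

If $\beta\equiv0$, then $\alpha\equiv0$ and $\Phi(y+aw)=\Phi(y)$, which is impossible for $y>0$. So $w=-\alpha/\beta$ extends to a meromorphic function. Its square is entire, so it is entire. Then $\sigma$ is an entire involution, hence affine. Thus $w$ is linear and $\Phi$ is quadratic.

*Case 2: $T$ is not constant.* A patch is an uncountable subset of a finite-dimensional space. The nonzero signals in $\mathcal Y$ have zero mean, and those with incommensurable periods are orthogonal in the mean. The periods in the patch therefore belong to finitely many commensurability classes. Since $T$ is analytic and nonconstant, only countably many energies occur. So the patch contains infinitely many distinct time shifts of one signal $\dot y$.

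Let $\omega$ be its fundamental frequency, and suppose that the harmonics $\mu_1,\dots,\mu_K$ are present. As $\tau$ ranges over these shifts, the vectors $(e^{j\mu_1\omega\tau},\dots,e^{j\mu_K\omega\tau})$ span $\mathbb C^K$. This is because a nonzero trigonometric polynomial has finitely many zeros in a period. Hence $K$ is at most the dimension of the span of the patch, and $y$ is a trigonometric polynomial.

Since $y$ is even about a turning time, after a shift $y=\Gamma(\cos\omega t)$ for a nonconstant polynomial $\Gamma$. Conservation of energy gives

$$\Phi(\Gamma(c))=E-\tfrac12\omega^2(1-c^2)\Gamma'(c)^2$$

for $c\in[-1,1]$, and hence for all $c\in\mathbb C$. The right side has degree $2\deg\Gamma$, and $\Gamma$ maps onto $\mathbb C$. So $\Phi$ grows at most quadratically on $\mathbb C$, and it is quadratic by Liouville's theorem. ∎

### 5.2 Generic potentials with any number of degrees of freedom

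**Lemma 6.** *Fix $\nu$ and $b\neq0$. There is a residual set $\mathcal R\subset C^\infty(\mathbb R^\nu,\mathbb R)$, in the Whitney topology, with the following property. If $\Phi\in\mathcal R$ and $z_1,\dots,z_k$ are distinct nonconstant free solutions of (15) on $[0,\infty)$, then $b^T\dot z_1,\dots,b^T\dot z_k$ are linearly independent.*

**Proof.** A countable intersection of residual sets is residual, so we may fix $k$ and consider only relations $\sum_ic_i\dot y_i=0$ with every $c_i\neq0$.

By uniqueness of solutions, the closed sets $\{t:\dot z_i(t)=0\}$ and $\{t:z_i(t)=z_{i'}(t)\}$, for $i\neq i'$, have empty interior. At some time, therefore, the positions $z_i$ are distinct and the velocities $v_i$ are nonzero. Differentiating (15) at that time gives

$$y_i^{(\mu+2)}=-D^{\mu+1}\Phi(z_i)[b,v_i,\dots,v_i]+R_\mu,\qquad\mu\geq1, \tag{16}$$

where $R_\mu$ is a polynomial in $v_i$ and the derivatives of $\Phi$ at $z_i$ of order at most $\mu$.

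Let $K=2k\nu+k+1$. Use (16) to regard

$$\sum_{i=1}^kc_iy_i^{(\mu+2)}=0,\qquad\mu=1,\dots,K, \tag{17}$$

as polynomial equations in the nonzero $c_i$, the nonzero $v_i$, and $k$ jets of order $K+1$ at distinct points.

Evaluation at $[b,v_1,\dots,v_1]$ is a nonzero functional on symmetric tensors. To see this, apply it to a power of a linear form that vanishes at neither $b$ nor $v_1$. Thus equation $\mu$ has a nonzero derivative with respect to $D^{\mu+1}\Phi(z_1)$, while the earlier equations do not involve this tensor. So (17) defines a semialgebraic set of codimension $K$.

Project out the $k\nu+k$ variables $v_i$ and $c_i$. By (F2), the image is a finite union of submanifolds of codimension at least $k\nu+1$. By (F3), the jets of a residual set of potentials avoid it. ∎

Single wells with a nondegenerate minimum form an open set in the Whitney topology, so $\mathcal R$ is residual and dense among them.

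**Theorem 4.** *Consider $n$ copies of (15), with a single well $\Phi\in\mathcal R$, under the protocol (4).*

*(a) A matrix $Q\in\mathcal Q_{r,n}$ achieves consensus if and only if*

$$\sum_{i\in I}q_i\neq0 \tag{18}$$

*for every nonempty proper subset $I\subset\{1,\dots,n\}$. In that case the differences of the full plant states also tend to zero.*

*(b) For $Q\in\mathbb R^{r\times n}$, the closed-loop equilibrium is globally asymptotically stable if and only if (18) holds for every nonempty $I$.*

**Proof.** At an $\omega$-limit point, group the plants that are not at equilibrium according to their states. By Lemmas 1 and 6, each group $I$ satisfies $\sum_{i\in I}q_i=0$. Under the condition in (a), there is either no group or one group containing all plants. In both cases all states agree. Under the condition in (b), there is no group. Lemma 1 now gives sufficiency.

Conversely, suppose (18) fails for a set $I$ of the relevant kind. The free flow preserves volume and the compact sublevel sets of $V$. By Poincaré recurrence, there is a recurrent state with $b^T\dot z\neq0$. Start the plants in $I$ at this state and leave the others at rest. The resulting tuple is hidden, and its nonzero entries do not tend to zero. Lemmas 1 and 2(ii) give necessity. ∎

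**Remark 3.** For an incidence matrix, the condition in (a) is connectivity of the graph. It also holds for almost every single row in $\mathcal Q_{1,n}$. The condition in (b) holds for $Q=\mathbf 1_n^T$. Thus any number of these plants is globally stabilised by one common input, computed from the sum of their outputs.

## 6. Example

A symmetric potential is not generic in the sense of Lemma 6, since $-y$ is a free output whenever $y$ is. We now settle the spring-loaded pendulum

$$\ddot y+\kappa y+\gamma\sin y=\beta u, \tag{19}$$

where $\kappa,\gamma,\beta>0$ and $y=0$ is the only zero of $\kappa y+\gamma\sin y$. The example of Shi et al. (2020a) is the case $\kappa=20$, $\gamma=19.6$, $\beta=4$.

The idea is to identify each free motion by its nearest singularities in complex time. For $a>0$, let $\psi_a$ solve

$$\psi''=\kappa\psi+\gamma\sinh\psi,\qquad\psi(0)=0,\qquad\psi'(0)=a.$$

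It escapes to infinity at the time

$$\rho(a)=\int_0^\infty\frac{d\psi}{\sqrt{a^2+\kappa\psi^2+2\gamma(\cosh\psi-1)}},$$

which is finite, continuous and strictly decreasing in $a$.

**Lemma 7.** *Let $y$ be a nonconstant free solution of (19) with maximal speed $v$, and let $t_0$ be real. Then $w(\tau)=y(t_0+j\tau)$ continues analytically to $0\leq\tau<\rho(v)$, and*

$$\lim_{\tau\uparrow\rho(v)}(\rho(v)-\tau)\,w'(\tau)=\begin{cases}2j\operatorname{sgn}\dot y(t_0),&y(t_0)=0,\\0,&y(t_0)\neq0.\end{cases} \tag{20}$$

**Proof.** The function $w$ solves $w''=\kappa w+\gamma\sin w$ with $w(0)=y(t_0)$ and $w'(0)=j\dot y(t_0)$. Its imaginary part $\chi$ satisfies $\chi''=\kappa\chi+\gamma\cos(\operatorname{Re}w)\sinh\chi$. Hence

$$|\chi(\tau)|\leq|\dot y(t_0)|\tau+\int_0^\tau(\tau-\tau')\big(\kappa|\chi(\tau')|+\gamma\sinh|\chi(\tau')|\big)\,d\tau'.$$

Comparison with the integral equation for $\psi_a$ gives $|\chi|\leq\psi_a$ for every $a>|\dot y(t_0)|$. While $\chi$ is bounded, so is $\sin w$, and $w$ cannot escape. Thus $w$ exists on $[0,\rho(a))$ for all such $a$, and in particular on $[0,\rho(v))$.

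By conservation of energy, $|\dot y|=v$ exactly when $y=0$. If $y(t_0)\neq0$, we may take $a<v$. Then $w$ continues beyond $\rho(v)$, and the limit in (20) is zero.

If $y(t_0)=0$, then $w=j\operatorname{sgn}(\dot y(t_0))\psi_v$. As $\tau\uparrow\rho(v)$,

$$\psi_v'\sim\sqrt\gamma\,e^{\psi_v/2},\qquad\rho(v)-\tau\sim\frac{2}{\sqrt\gamma}e^{-\psi_v/2},$$

which gives (20). ∎

**Theorem 5.** *Consider $n$ pendulums of the form (19), each with a single equilibrium, under the protocol (4).*

*(a) If the pendulums are identical, then $Q\in\mathcal Q_{r,n}$ achieves consensus if and only if*

$$\ker Q\cap\{-1,0,1\}^n=\{0,\pm\mathbf 1_n\}.$$

*(b) Let $Q\in\mathbb R^{r\times n}$. If $\ker Q\cap\{-1,0,1\}^n=\{0\}$, then the origin is globally asymptotically stable, whether or not the pendulums have equal parameters. For identical pendulums this condition is also necessary.*

**Proof.** Take free solutions $y_i$, not all zero, with $\sum_iq_i\dot y_i=0$. For each moving pendulum, let $\rho_i$ be the number $\rho(v)$ of Lemma 7, computed with its own parameters and maximal speed. Put $\rho_i=\infty$ for a pendulum at rest.

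Let $\rho_*=\min_i\rho_i$. Choose a time $t_0>0$ at which a pendulum attaining this minimum passes through zero. Such a time exists because the potential is a single well.

By analytic continuation, $\sum_iq_iw_i'(\tau)=0$ for $0\leq\tau<\rho_*$. Multiply by $\rho_*-\tau$ and let $\tau\uparrow\rho_*$. By (20), $Q\epsilon=0$, where

$$\epsilon_i=\begin{cases}\operatorname{sgn}\dot y_i(t_0),&\rho_i=\rho_*\text{ and }y_i(t_0)=0,\\0,&\text{otherwise.}\end{cases}$$

The vector $\epsilon$ is nonzero.

Under the condition in (b) this is impossible. So every $\omega$-limit point is the origin, and Lemma 1 gives global asymptotic stability.

Under the condition in (a), $\epsilon=\pm\mathbf 1_n$. Since $\rho$ is strictly decreasing, all pendulums have the same maximal speed. They also pass through zero at $t_0$ in the same direction, so their states coincide. Lemma 1 gives consensus.

Conversely, let the pendulums be identical, let $\epsilon\in\ker Q\cap\{-1,0,1\}^n$, and let $y$ be a nonconstant free solution. By Lemma 1, $y_i=\epsilon_iy$ is a periodic closed-loop motion. It violates consensus unless $\epsilon\in\{0,\pm\mathbf 1_n\}$, and it rules out global asymptotic stability unless $\epsilon=0$. ∎

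The row (14) satisfies the condition in (a). Indeed, if $\epsilon_n=0$, distinct powers of two cannot cancel. If $\epsilon_n=\pm1$, cancellation requires every other entry to equal $\epsilon_n$. Almost every row in $\mathcal Q_{1,n}$ also satisfies the condition, so the weights need not grow exponentially.

In particular, the four pendulums of Shi et al. (2020a) reach consensus from every initial state under the single first-order controller

$$e=y_1+2y_2+4y_3-7y_4,\qquad\dot\zeta=e-\zeta,\qquad U=[\,1,\ 2,\ 4,\ -7\,]^T(\zeta-e).$$

The linearisation of this closed loop at the origin has two undamped disagreement modes. The convergence is therefore due to the nonlinearity.

## 7. Conclusion

The requirement that the coupling have rank $n-1$ comes from superposition. Under the assumptions of Theorem 2, the number of controllers that gives consensus for almost all weights is $\theta(n-1)$, up to an error depending only on the order of one plant. For generic single-well mechanical plants and for spring-loaded pendulums with one equilibrium, one first-order controller suffices for any $n$, and the admissible weights have been characterised exactly.

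These results concern constant weights and asymptotic agreement. They give no convergence rate, do not assert Lyapunov stability of nonconstant synchronous motions, and do not determine which common motion is approached. That motion may be the rest state. The minimum number of controllers over specially chosen weights, which can be smaller than $r^*(n)$ by Remark 2, remains open for general plants.
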